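# Finite State Controllers as Memoryless Options: A Proof by Weight Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Option-Observation Initiation Sets (OOIs) let the option that has just terminated restrict the choice of the next one. Steckelmacher et al. proved that this suffices for memoryless options to reproduce any Finite State Controller (FSC), by encoding pairs of consecutive nodes as options. We give a simpler proof, in which an option is only a copy of a node, and a single rule does the work: an option is available when its weight equals the probability that the controller requires. The proof covers stochastic controllers and infinite observation sets, uses finitely many options, and keeps every policy memoryless. It never needs more options than the original one, and needs only one per node if the successor and initial functions are deterministic.

## 1 Introduction

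An agent in a partially observable environment generally needs memory. Finite State Controllers store this memory in the current node of a graph (Meuleau et al. 1999). Options were designed for another purpose, temporal abstraction (Sutton et al. 1999), but Steckelmacher et al. (2018, Theorem 1) showed that they can reproduce any FSC once their initiation sets may depend on the previous option.

The difficulty is that the top-level policy does not see the previous option. It assigns weights to options from the current observation alone, and an initiation set can remove a weight but cannot change it. The original proof, the only one we know of, therefore builds an option for each pair of a source node and a destination node, adds a family of initial options, and checks that consecutive pairs agree on their shared node. That proof is already short. In this paper, we remove its bookkeeping by:

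1. Replacing pairs of nodes and initial options with plain copies of nodes (Section 3.1);
2. Taking the equality to be proved as the definition of the initiation sets, so that no agreement between consecutive options has to be checked (Section 3.2).

Section 3.3, which the proof does not use, determines how many copies are needed in the worst case.

Single-step options, and the treatment of the initial function as a transition from a dummy node, come from Steckelmacher et al. Splitting a state according to the labels of its incoming edges is the classical way of turning a Mealy machine into a Moore machine (Hopcroft and Ullman 1979). We apply it with transition probabilities as labels. Merging the copies back into nodes is an instance of lumping a Markov chain (Kemeny and Snell 1960).

### 1.1 Motivating Example

A controller with a single observation emits the letters A, B and C. It repeats its last letter with probability 1/2, and moves to each other letter with probability 1/4. One single-step option per letter cannot do this: all three must be available after every letter, so the distribution of the next letter would never change.

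We instead give each letter two options, with fixed weights 1/2 and 1/4, and allow whichever has the right weight:

| Last letter | Available options (letter, weight) |
|---|---|
| A | (A, 1/2), (B, 1/4), (C, 1/4) |
| B | (A, 1/4), (B, 1/2), (C, 1/4) |
| C | (A, 1/4), (B, 1/4), (C, 1/2) |

Each row is the desired distribution. No option records where it came from: (C, 1/4) follows both A and B. The general proof works in the same way.

## 2 Background

This section recalls the two kinds of agents that we compare. Both act in a Partially Observable Markov Decision Process (POMDP). At time $t$, they receive an observation $x_t$ from a possibly infinite set $\Omega$, then choose an action $a_t$ from a finite set $A$. One agent *represents* another if they induce the same distribution over trajectories in every POMDP with these observations and actions.

### 2.1 Finite State Controllers

An FSC has a set $\mathcal N$ of $k$ nodes, an action function $\psi$, a successor function $\eta$ and an initial function $\eta^0$. With the conventions $n_0=\emptyset$ and $\eta(\emptyset,x,\cdot)=\eta^0(x,\cdot)$, it draws at every time $t\ge1$

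$$
n_t\sim\eta(n_{t-1},x_t,\cdot),\qquad a_t\sim\psi(n_t,\cdot). \tag{1}
$$

The first argument of $\eta$ thus ranges over the $k+1$ elements of $\mathcal N\cup\{\emptyset\}$.

### 2.2 Options with OOIs

An option $\omega\in O$ has a memoryless policy $\pi_\omega(x,a)$, a termination probability $\beta_\omega(x)$, and an initiation set $I_\omega\subseteq\Omega\times(O\cup\{\emptyset\})$. Given the observation $x$ and the previous option $\omega'$ (initially $\emptyset$), we call $\omega$ *available* if $(x,\omega')\in I_\omega$.

The memoryless top-level policy gives each option a *weight* $\mu(x,\omega)\ge0$, which does not depend on $\omega'$. An available option $\omega$ is selected with probability

$$
\frac{\mu(x,\omega)}{\sum_{\nu\text{ available}}\mu(x,\nu)}. \tag{2}
$$

This is the masking rule of Steckelmacher et al. (2018, Section 4.1). As in their proof, we leave the weights unnormalized. Once the initiation sets are fixed, dividing $\mu(x,\cdot)$ by its sum makes it a distribution over $O$ without changing Equation 2.

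## 3 Weight Matching

We first define the options used by the reduction, then prove the theorem, and finally count the options.

### 3.1 Copies of a Node

A *copy* of node $n$ is an option $\omega$ that acts like $n$ for one time-step: $\pi_\omega(x,\cdot)=\psi(n,\cdot)$ and $\beta_\omega=1$. We write $\bar\omega=n$ for its node, and set $\bar\emptyset=\emptyset$.

### 3.2 Weight Matching Represents Every FSC

**Theorem 1.** *Every FSC is represented by finitely many memoryless options with OOIs, under a memoryless top-level policy.*

*Proof.* Take $k+1$ copies of each node. For each observation $x$ and node $n$, the function $\eta(\cdot,x,n)$ has at most $k+1$ distinct positive values. Give each of them to one copy of $n$ as its weight at $x$, and give weight 0 to the remaining copies. Make an option available when its weight is the required probability:

$$
I_\omega=\{(x,\omega') : \mu(x,\omega)=\eta(\bar\omega',x,\bar\omega)\}. \tag{3}
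$$

At time $t$, the available copies of $n$ are those of weight $p=\eta(\bar\omega_{t-1},x_t,n)$. Their total weight is $p$, since there is exactly one of them unless $p=0$. These totals sum to 1 over the nodes, so Equation 2 gives $\bar\omega_t\sim\eta(\bar\omega_{t-1},x_t,\cdot)$, whatever the earlier history. The selected copy then draws $a_t\sim\psi(\bar\omega_t,\cdot)$ and terminates. This is Equation 1 with $n_t=\bar\omega_t$. ∎

If $\Omega$ is continuous and $\eta$ is measurable, handing out the values in decreasing order makes the weights and initiation sets measurable too.

The original initiation sets depend only on the set of nodes. Ours also depend on $\eta$ and on the observation, as the definition of OOIs allows, and this is what lets different predecessors share an option.

### 3.3 One Copy per Node is not Always Enough

The proof uses at most $k^2+k$ options, the number in the original reduction, and copies whose weight is always zero can be dropped. If $\eta$ is deterministic, its only positive value is 1. One copy per node then suffices, and Equation 3 is just the transition table of the FSC.

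One might hope for an even shorter proof that always uses one copy per node. However, Equation 2 is Luce's choice rule (Luce 1959), and a Markov chain governed by it has only one parameter per state, whereas a general chain has quadratically many in total (see Maystre and Grossglauser 2017). Combining this observation with weight matching gives the exact worst case.

**Theorem 2.** *Every FSC with $k$ nodes is represented by an agent whose options are $k^2$ copies of its nodes. For some FSCs with $k$ nodes, no agent whose options are all copies can use fewer.*

*Proof.* Fix a node $r$. For the upper bound, divide each distribution $\eta(m,x,\cdot)$ by $\eta(m,x,r)$ whenever this number is positive, and apply the construction of Theorem 1 to the rescaled function. The normalization in Equation 2 undoes the division. The only possible positive value for $r$ is now 1, so $r$ needs a single copy. The total is $1+(k-1)(k+1)=k^2$.

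For the lower bound, take a single observation $x$, and let each node deterministically emit an action of its own. Choose $\eta$ strictly positive, such that the $k^2-1$ numbers

$$
\eta(m,x,n),\qquad m\in\mathcal N\cup\{\emptyset\},\quad n\in\mathcal N\setminus\{r\},
$$

are algebraically independent over $\mathbb Q$. Almost every $\eta$ has this property. Each of these numbers is the probability of a first action, or the conditional probability of a second action given the first.

Suppose that $K$ copies represent this FSC. Keeping their initiation sets fixed, scale their weights so that one of them equals 1. By Equation 2, all the probabilities above are rational functions, with rational coefficients, of the other $K-1$ weights. A field generated over $\mathbb Q$ by $K-1$ numbers has transcendence degree at most $K-1$. Hence $k^2-1\le K-1$. ∎

## 4 Conclusion and Future Work

Options with OOIs represent every FSC because the top-level policy can offer every probability that may be needed, while the initiation sets keep the right ones. The resulting proof needs no pairs of nodes and no separate initial options. After a rescaling, it also uses the smallest number of copies possible in the worst case.

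Theorem 2 concerns only single-step copies, the kind of option used both here and in the original proof. It leaves open how many options can be saved with richer option policies and termination functions.
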